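# ON THE LEAST ENTROPY OF MAXIMUM-ENTROPY EXTENSIONS OF MEASURES WITH BOUNDED DENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a consistent family of discrete probability measures, indexed by the maximal cliques of a graph or by the edges of a hypergraph, each at most $C$ times the uniform measure. How small can the entropy of its maximum-entropy extension be? For every hypergraph and every sufficiently large $C$ we answer this up to an additive constant that does not depend on the state spaces. With $q$ states per variable the answer is $\rho\log q+O(1)$. Here $\rho=c_1+c_2+\cdots$, and $c_k$ counts the classes of index sets with at least $k$ elements under the relation of being joined by $k$ disjoint paths. The same number is the largest rank that can be guaranteed when a completable partial matrix with positive definite blocks is completed. It is also the exact exponent in the partite hypergraph removal lemma with polynomial bounds.

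## 1. INTRODUCTION

We fix a set $N$ of $n\ge1$ variables and a family $\mathcal A$ of $m$ subsets that covers $N$. The variable $i$ ranges over a finite nonempty set $X_i$, and $X_I=\prod_{i\in I}X_i$. The marginal of a measure $P$ on $X_I$ is written $P^I$, and $h$ denotes Shannon entropy with natural logarithms.

An *extension* of a system $\mathbf Q=(Q_I;\ I\in\mathcal A)$ is a probability measure $P$ on $X_N$ with $P^I=Q_I$ for all $I\in\mathcal A$. A system that has an extension is *consistent*. It then has exactly one extension $\pi_N(\mathbf Q)$ of maximal entropy.

Let $G$ be the graph on $N$ in which two vertices are adjacent when some member of $\mathcal A$ contains both. When $\mathcal A$ consists of the maximal cliques of $G$, Matúš (1994) expressed $\pi_N(\mathbf Q)$ through the extensions over the maximal prime sets of $G$. (A set is prime if the subgraph it induces has no separating clique.) For triangulated $G$ his formula gives $h(\pi_N(\mathbf Q))$ in terms of the entropies of the measures $Q_I$ and their marginals. For a prime graph it is an empty identity. We ask what the entropies of the $Q_I$ still guarantee in general, in the basic case where each of them is nearly as large as possible.

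**Definition 1.** *A system $\mathbf Q$ is $C$-bounded if $Q_I(x)\le C/|X_I|$ for all $I\in\mathcal A$ and $x\in X_I$.*

The answer involves all separating sets of $G$, whether they are cliques or not. A set $S$ *separates* $A$ from $B$ if every path from $A$ to $B$ meets $S$. Paths with one vertex count, and $S$ may intersect $A$ and $B$. A *weight* is a function $w:N\to[0,\infty)$. We put $w(S)=\sum_{i\in S}w(i)$ and
$$\sigma_w(A,B)=\min\{w(S);\ S\text{ separates }A\text{ from }B\}.$$

**Definition 2.** *For $t>0$, two sets $I,J\in\mathcal A$ are $t$-linked if $\sigma_w(I,J)\ge t$. This is an equivalence relation on the members of $\mathcal A$ of weight at least $t$ (Fact A below). If $c_t$ is the number of its classes, we put*
$$\rho(w)=\int_0^\infty c_t\,dt .$$

For $w\equiv1$ we write $\sigma$ and $\rho$. By Menger's theorem $\sigma(A,B)$ is the largest number of disjoint paths from $A$ to $B$, and $\rho=c_1+c_2+\cdots$. We write $\rho(G)$ when $\mathcal A$ is the family of maximal cliques of $G$.

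Our main result is Theorem 2. It shows that for $w(i)=\log|X_i|$, and for all $C$ above a threshold that depends only on $\mathcal A$,
$$\rho(w)-m\log C\ \le\ \min\{h(\pi_N(\mathbf Q));\ \mathbf Q\text{ consistent and }C\text{-bounded}\}\ \le\ \rho(w).$$
Some threshold is needed, since for $C=1$ the minimum is $w(N)$.

Section 2 collects the combinatorial properties of $\rho$. Section 3 solves a linear version of the problem, which is the core of the argument. Section 4 derives the theorem on entropy and the removal lemma. Earlier work and examples are discussed in Section 5.

## 2. GRAPH-THEORETICAL PRELIMINARIES

The facts of this section are proved in the Appendix.

A *cut* is a pair $(A,B)$ with $A\cup B=N$ and no edge between $A-B$ and $B-A$. Every clique lies in $A$ or in $B$. A set $S$ separates $A_0$ from $B_0$ exactly when $S=A\cap B$ for a cut with $A_0\subset A$ and $B_0\subset B$.

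**Fact A.** If $S$ separates $A$ from $B$ and $K$ is a clique, then $S$ separates $A$ from $K$ or $K$ from $B$. Hence $\sigma_w(A,B)\ge\min\{\sigma_w(A,K),\sigma_w(K,B)\}$.

Together with $\sigma_w(I,I)=w(I)$, this justifies Definition 2. For an ordering $I_1,\dots,I_m$ of $\mathcal A$ we put
$$Y_j=I_1\cup\dots\cup I_{j-1},\qquad r_1=0,\qquad r_j=\max_{i<j}\sigma_w(I_i,I_j)\quad(j\ge2).$$

**Fact B.** For every ordering, $\rho(w)=\sum_j\,[\,w(I_j)-r_j\,]$.

Any set separating $Y_j$ from $I_j$ has weight at least $r_j$. The next fact is a substitute for the running intersection property, and it is available for every family.

**Fact C.** For every weight there are an ordering of $\mathcal A$ and sets $S_1=\emptyset,S_2,\dots,S_m$ such that $S_j$ separates $Y_j$ from $I_j$ and $w(S_j)=r_j$.

For a nonzero integer weight $d$, let $\mathcal A^d$ be the family obtained by replacing each vertex $i$, in all members of $\mathcal A$, by $d(i)$ copies.

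**Fact D.** The number $\rho$ of the family $\mathcal A^d$ equals $\rho(d)$. Moreover, there is a finite set $\mathcal D$ of nonzero integer weights, depending only on $\mathcal A$, such that every weight has a representation
$$w=\sum_{d\in\mathcal D}t_d\,d\qquad\text{with}\qquad t_d\ge0,\qquad \rho(w)=\sum_{d\in\mathcal D}t_d\,\rho(d).$$

The last fact relates $\rho$ to the prime decomposition. Here $G_L$ is the subgraph induced by $L$.

**Fact E.** $n-\rho(G)=\sum_L\,[\,|L|-\rho(G_L)\,]$, where $L$ runs over the maximal prime sets of $G$.

## 3. $\mathcal A$-FULL KERNELS

In this section $w\equiv1$. Let $\mathcal M$ be the space of real symmetric $N\times N$ matrices $M$ with $M_{ij}=0$ whenever $i$ and $j$ are distinct and nonadjacent. We regard $\mathbb R^A$ as the space of vectors in $\mathbb R^N$ supported by $A$. A subspace of $\mathbb R^N$ is *$\mathcal A$-full* if its coordinate projection to $\mathbb R^I$ is onto for every $I\in\mathcal A$. We look for a positive semidefinite matrix in $\mathcal M$ whose kernel is $\mathcal A$-full and as small as possible.

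We start from a positive definite $M\in\mathcal M$ and put
$$\Gamma=M^{-1},\qquad\langle a,b\rangle=a^{T}\Gamma b .$$
The symbol $\perp$ and the orthogonal projection $\Pi_S$ onto $\mathbb R^S$ refer to this inner product. For subspaces $U$ and $V$, the rank of the pairing between them is
$$\operatorname{rk}(U,V)=\dim V-\dim(V\cap U^\perp).$$

A property holds for *generic* $M$ if it holds for all positive definite $M\in\mathcal M$ outside the zero set of a nonzero polynomial on $\mathcal M$. The entries of $\Gamma$ are rational functions of $M$. So a lower bound on the rank of a matrix built from these entries holds generically as soon as it holds for one $M$.

The first lemma is known (see 5.1). We include its short proof.

**Lemma 1.** *(i) If $S$ separates $A$ from $B$, then $\langle a,b\rangle=\langle\Pi_Sa,b\rangle$ for $a\in\mathbb R^A$ and $b\in\mathbb R^B$.*

*(ii) For generic $M$, the submatrix $\Gamma_{AB}$ has rank $\sigma(A,B)$ for all $A,B\subset N$.*

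**Proof.** (i) We may assume that $(A,B)$ is a cut and $S=A\cap B$. The vector $x=\Gamma(a-\Pi_Sa)$ vanishes on $S$, and $Mx$ vanishes on $D=B-A$. No edge joins $D$ to $A-B$, so $M_{DD}x_D=0$. Hence $x$ vanishes on all of $B$, which is the assertion.

(ii) By (i) the rank is at most $\sigma(A,B)$. Take $\sigma(A,B)$ disjoint paths from $A$ to $B$, and let $M$ be the identity minus one third of the adjacency matrix of their union. This matrix is positive definite. Its inverse has positive entries within each path and zero entries between different paths. The first and last vertices of the paths therefore select a nonsingular diagonal submatrix of $\Gamma_{AB}$. ∎

**Lemma 2.** *Let $K$ be a clique, let $S\subset N$ satisfy $\sigma(S,K)=|S|$, and let $T\subset N$. For generic $M$ the space*
$$V=\mathbb R^S+\{c\in\mathbb R^K;\ c\perp\mathbb R^S\}$$
*satisfies $\operatorname{rk}(V,\mathbb R^T)\ge\sigma(K,T)$.*

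**Proof.** Consider the block matrix
$$\Lambda(\Gamma)=\begin{pmatrix}\Gamma_{TK}&\Gamma_{TS}\\ \Gamma_{SK}&0\end{pmatrix},$$
acting on pairs $(c,a)\in\mathbb R^K\times\mathbb R^S$. Its lower block row has rank at most $|S|$. The kernel of that row consists of the pairs with $c\perp\mathbb R^S$, and on this kernel the upper block row has rank $\operatorname{rk}(V,\mathbb R^T)$. Thus it suffices to find one positive definite matrix in $\mathcal M$ for which $\Lambda$ has rank at least $|S|+\sigma(K,T)$.

Take $M$ as in Lemma 1(ii). For $t>0$ put
$$\Gamma_t=\Gamma+t\,\Gamma_{NK}(\Gamma_{KK})^{-1}\Gamma_{KN}=\Gamma(1+t\Pi_K).$$
This matrix is positive definite. Its inverse is $(1-\frac t{1+t}\Pi_K)M$, which arises from $M$ by subtracting $\frac t{1+t}(\Gamma_{KK})^{-1}$ from the $K\times K$ block. Since $K$ is a clique, $\Gamma_t^{-1}\in\mathcal M$.

Write $H=(\Gamma_{KK})^{-1}\Gamma_{KS}$. As $t\to\infty$, the matrix $t^{-1}\Lambda(\Gamma_t)$ tends to the first of the matrices
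$$\begin{pmatrix}\Gamma_{TK}&\Gamma_{TK}H\\ \Gamma_{SK}&0\end{pmatrix},\qquad\begin{pmatrix}\Gamma_{TK}&0\\ \Gamma_{SK}&-\Gamma_{SK}H\end{pmatrix},$$
and a column operation turns it into the second. The block $\Gamma_{SK}H$ is positive definite, because $\Gamma_{KS}$ has rank $|S|$. Hence the limit has rank $|S|+\sigma(K,T)$, and $\Lambda(\Gamma_t)$ has at least this rank for large $t$. ∎

**Theorem 1.** *(a) The least dimension of an $\mathcal A$-full kernel of a positive semidefinite matrix in $\mathcal M$ is $\rho$. It is attained by a rational matrix.*

*(b) Let $\Phi$ be a positive semidefinite $N\times N$ matrix whose blocks $\Phi_{II}$, $I\in\mathcal A$, are positive definite. Then some positive semidefinite matrix with the same blocks has rank at least $\rho$. For a suitable $\Phi$ of this kind, none has rank greater than $\rho$.*

**Proof.** *Construction.* Take the ordering and the sets $S_j$ of Fact C. A set separating $S_j$ from $I_j$ also separates $Y_j$ from $I_j$, so $\sigma(S_j,I_j)=|S_j|=r_j$. We can therefore fix a rational positive definite $M\in\mathcal M$ for which the conclusion of Lemma 2 holds for all triples $(K,S,T)=(I_i,S_i,I_j)$. Define
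$$U_0=0,\qquad F_j=\{c\in\mathbb R^{I_j};\ c\perp U_{j-1}\},\qquad U_j=U_{j-1}\oplus F_j .$$
We prove by induction on $j$ that
$$\operatorname{rk}(U_{j-1},\mathbb R^{I_j})=r_j\qquad\text{and}\qquad\Pi_{S_j}U_{j-1}=\mathbb R^{S_j}.\tag{1}$$
As $U_{j-1}\subset\mathbb R^{Y_j}$, Lemma 1(i) gives
$$\operatorname{rk}(U_{j-1},\mathbb R^{I_j})\le\dim\Pi_{S_j}U_{j-1}\le r_j .$$
So both parts of (1) follow once the rank is shown to be at least $r_j$. We may assume $r_j>0$.

Let $i<j$ be the least index with $\sigma(I_i,I_j)=r_j$. Then $r_i<r_j$, since otherwise Fact A would provide a smaller such index. Consequently $S_i$ is too small to separate $I_j$ from $I_i$. It does separate $Y_i$ from $I_i$. By Fact A, applied to the clique $I_j$, it separates $Y_i$ from $I_j$ as well.

By Lemma 1(i) and the induction hypothesis for $i$, a vector supported by $I_i\cup I_j$ is orthogonal to $U_{i-1}$ exactly when it is orthogonal to $\mathbb R^{S_i}$. This has two consequences. First, $F_i=\{c\in\mathbb R^{I_i};\ c\perp\mathbb R^{S_i}\}$. Second, a vector of $\mathbb R^{I_j}$ is orthogonal to $U_i$ exactly when it is orthogonal to $\mathbb R^{S_i}+F_i$. Now Lemma 2 yields
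$$\operatorname{rk}(U_{j-1},\mathbb R^{I_j})\ \ge\ \operatorname{rk}(U_i,\mathbb R^{I_j})\ =\ \operatorname{rk}(\mathbb R^{S_i}+F_i,\mathbb R^{I_j})\ \ge\ r_j ,$$
and (1) is proved.

By (1), $\dim F_j=|I_j|-r_j$, so $U=U_m$ has dimension $\rho$ by Fact B. Choose a rational orthogonal basis in each $F_j$. Together these vectors form an orthogonal basis $u_1,\dots,u_\rho$ of $U$. Put
$$M^*=M-\sum_k\frac{u_ku_k^{T}}{\langle u_k,u_k\rangle}.$$
Every $u_k$ is supported by a clique, so $M^*$ is a rational matrix in $\mathcal M$. For $x=\Gamma a$ we have
$$x^TM^*x=\langle a,a\rangle-\sum_k\frac{\langle u_k,a\rangle^2}{\langle u_k,u_k\rangle},$$
which is the squared distance from $a$ to $U$. Hence $M^*$ is positive semidefinite, and its kernel $\Gamma U$ has dimension $\rho$.

If $b\in\mathbb R^{I_j}$ and $b^T\Gamma U=0$, then $b\perp U$. In particular $b\perp U_{j-1}$, so $b\in F_j\subset U$ and $b=0$. Thus the kernel is $\mathcal A$-full.

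*The lower bound in (b).* Among the positive semidefinite matrices with the blocks $\Phi_{II}$, choose one of maximal rank. Write it as the Gram matrix of vectors $p_i$ in a Euclidean space, and let $E_A$ be the span of $\{p_i;\ i\in A\}$.

Let $(A,B)$ be a cut and $S=A\cap B$. Move the components of the vectors $p_i$, $i\in B$, that are orthogonal to $E_S$ isometrically into new dimensions. This preserves the inner products within $A$ and within $B$, and hence all the blocks. The new rank is $\dim E_A+\dim E_B-\dim E_S$. By maximality, $E_A\cap E_B=E_S$.

Applied to $S_j$, this gives $\dim(E_{Y_j}\cap E_{I_j})\le r_j$. Therefore
$$\dim E_{Y_j\cup I_j}\ge\dim E_{Y_j}+|I_j|-r_j ,$$
and summation gives $\dim E_N\ge\rho$.

*The remaining assertions.* Let $M'\in\mathcal M$ be positive semidefinite with an $\mathcal A$-full kernel $W$. Any positive semidefinite $\Phi$ with range $W$ has positive definite blocks $\Phi_{II}$. If $\Phi'$ is positive semidefinite and has the same blocks, then $\operatorname{tr}M'\Phi'=\operatorname{tr}M'\Phi=0$, so the range of $\Phi'$ lies in $W$. The lower bound in (b) now gives $\dim W\ge\rho$, which completes (a). The choice $M'=M^*$ completes (b). ∎

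## 4. THE LEAST MAXIMAL ENTROPY

**Theorem 2.** *Let $w(i)=\log|X_i|$.*

*(a) Every consistent system $\mathbf Q$ satisfies*
$$h(\pi_N(\mathbf Q))\ \ge\ \rho(w)-\sum_{I\in\mathcal A}\,[\,w(I)-h(Q_I)\,].$$
*If $\mathbf Q$ is $C$-bounded, the sum is at most $m\log C$.*

*(b) There is a constant $C_0$, depending only on $\mathcal A$, with the following property. For any sets $X_i$ there is a consistent $C_0$-bounded system $\mathbf Q$ whose extensions are all carried by one set of at most $e^{\rho(w)}$ points. In particular $h(\pi_N(\mathbf Q))\le\rho(w)$.*

**Proof.** (a) Let $P=\pi_N(\mathbf Q)$. For a cut $(A,B)$ with $S=A\cap B$, the conditional product $P^AP^B/P^S$ is again an extension. Its entropy is $h(P^A)+h(P^B)-h(P^S)\ge h(P)$. So equality holds, and the variables in $A$ and in $B$ are conditionally independent given those in $S$.

Now take the ordering of Fact C. The mutual information between the variables in $Y_j$ and those in $I_j$ is at most $h(P^{S_j})\le w(S_j)=r_j$. That is,
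$$h(P^{Y_j\cup I_j})\ge h(P^{Y_j})+h(Q_{I_j})-r_j .$$
Summing over $j$ and using Fact B gives the inequality. For a $C$-bounded system, $h(Q_I)\ge w(I)-\log C$.

(b) Suppose first that all $X_i$ have $q\ge1$ elements. By Theorem 1 there is a rational positive semidefinite $M\in\mathcal M$ with an $\mathcal A$-full kernel $W$ of dimension $\rho$. Let $B$ be an integer $N\times\rho$ matrix whose columns form a basis of $W$. Let the integer $b\ge1$ bound the sum of absolute values in each row of $B$.

Take $z$ uniformly distributed on $\{0,\dots,\lceil q/b\rceil-1\}^\rho$ and put $x=Bz$. Each $x_i$ ranges within an interval of $q$ integers containing $0$, and we identify $X_i$ with this interval. Let $\mathbf Q$ consist of the marginals of the distribution of $x$.

For $I\in\mathcal A$ the rows of $B$ indexed by $I$ are independent. Hence, once a suitable set of $\rho-|I|$ coordinates of $z$ is fixed, $x_I$ determines the others. Therefore
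$$Q_I(x_I)\le(b/q)^{|I|}.\tag{2}$$

Each term of the form $x^TMx$ involves only variables from one member of $\mathcal A$. So this form has the same mean under all extensions of $\mathbf Q$, namely zero. Since the form is nonnegative, every extension is carried by $W\cap X_N$. This set has at most $q^\rho$ points, because some $\rho$ coordinates determine a vector of $W$.

For general $X_i$, write $w=\sum t_d\,d$ as in Fact D, and put $q_d=\lfloor e^{t_d}\rfloor\ge e^{t_d}/2$. Apply the preceding case to $\mathcal A^d$ with $q_d$ states, and merge the copies of each vertex into one variable. This gives a consistent $C_d$-bounded system $\mathbf Q_d$ indexed by $\mathcal A$, with $q_d^{\,d(i)}$ states at $i$. The constant $C_d$ depends only on $\mathcal A$ and $d$. The extensions of $\mathbf Q_d$ are carried by a set of at most $q_d^{\,\rho(d)}$ points.

Let $\mathbf Q$ be the independent product of the systems $\mathbf Q_d$, $d\in\mathcal D$. It uses $\prod_dq_d^{\,d(i)}\le|X_i|$ states at $i$, which we embed into $X_i$. It is $C_0$-bounded with $C_0=\prod_dC_d\,2^{d(N)}$. The $d$-th component of any extension of $\mathbf Q$ is an extension of $\mathbf Q_d$. So all extensions are carried by a set of at most $\prod_dq_d^{\,\rho(d)}\le e^{\rho(w)}$ points. ∎

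There is a counterpart in which only supports are prescribed. Let all $X_i$ have $q$ elements, and let $\mathbf R=(R_I\subset X_I;\ I\in\mathcal A)$ be a system of relations. A *solution* is a point $x\in X_N$ with $x_I\in R_I$ for all $I$. In other words, it is a copy of $\mathcal A$, respecting the parts, in the $N$-partite hypergraph $\mathbf R$. Call $\mathbf R$ *$\varepsilon$-robust* if some solution survives every deletion of sets $Z_I\subset R_I$ with $\sum_I|Z_I|\,q^{-|I|}<\varepsilon$.

**Theorem 3.** *(a) For $\varepsilon>0$, every $\varepsilon$-robust system has at least $(\varepsilon/m)^m q^\rho$ solutions.*

*(b) There is a constant $C_1$, depending only on $\mathcal A$, such that for every $q\ge2$ some $\exp(-C_1\sqrt{\log q})$-robust system has at most $q^\rho$ solutions.*

*Thus $\rho$ is the largest $r$ for which $\varepsilon$-robustness guarantees $c\,\varepsilon^aq^r$ solutions, with constants $a,c>0$ depending only on $\mathcal A$.*

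**Proof.** (a) Let $\tau$ be the largest total mass of a measure $\mu$ on the solutions with $\mu^I(x_I)\le q^{-|I|}$ for all $I$ and $x_I$. By linear programming duality there are functions $y_I\ge0$ on $X_I$ such that
$$\sum_Iq^{-|I|}\sum_{x_I}y_I(x_I)=\tau,\qquad\sum_Iy_I(x_I)\ge1\quad\text{for every solution }x.$$
Deleting the tuples with $y_I\ge1/m$ destroys all solutions, so $m\tau\ge\varepsilon$.

The marginals of an optimal $\mu$, divided by $\tau$, therefore form an $(m/\varepsilon)$-bounded system $\mathbf Q$. Each $Q_I$ is carried by $R_I$, so $\pi_N(\mathbf Q)$ is carried by the solutions. Their number is thus at least $\exp h(\pi_N(\mathbf Q))$, and Theorem 2(a) applies.

(b) Put $\ell=\lceil\sqrt{\log q}\,\rceil$ and $s=\lfloor q^{1/\ell}\rfloor$, so that $2^{-\ell}q\le s^\ell\le q$. Take $\ell$ independent copies $x^1,\dots,x^\ell$ of the random vector $Bz$ from the previous proof, constructed with $s$ states. Give the variable $i$ the value $\xi_i=(x_i^1,\dots,x_i^\ell)$, and embed its $s^\ell$ states into $X_i$.

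Each scalar product $\xi_i\cdot\xi_j$ is an integer of absolute value less than $\ell s^2$. Hence there are numbers $g_{ij}$ such that the event
$$\xi_i\cdot\xi_j=g_{ij}\qquad(i,j\in N)$$
has probability $p\ge(2\ell s^2)^{-n^2}$. On this event $\sum M_{ij}g_{ij}=\sum_k(x^k)^TMx^k=0$.

Let $R_I$ consist of the tuples of embedded states with $\xi_i\cdot\xi_j=g_{ij}$ for all $i,j\in I$. Every solution then satisfies $\sum_k(x^k)^TMx^k=0$, so all its components $x^k$ lie in $W$. Thus there are at most $s^{\ell\rho}\le q^\rho$ solutions.

If the deletion of sets $Z_I$ destroys all solutions, then (2) gives
$$p\ \le\ \sum_I|Z_I|\,(b/s)^{\ell|I|}\ \le\ (2b)^{\ell n}\sum_I|Z_I|\,q^{-|I|}.$$
So $\mathbf R$ is $\varepsilon$-robust for $\varepsilon=p\,(2b)^{-\ell n}$. Finally, $\log(1/\varepsilon)=O(\ell+\log s)=O(\sqrt{\log q})$. ∎

## 5. COMMENTS

**5.1. Discussion of references.** Extensions over acyclic families go back to Vorob'ev (1962). The Markov property behind Theorem 2(a) is standard, and Matúš (1994) uses it too. Shearer's inequality (Chung et al. (1986)) bounds the maximal entropy from above. Szegedy (2015) studies maximum-entropy extensions in connection with graph limits and Sidorenko's conjecture. We know of no earlier sharp lower bound for a general family.

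Fact C rests on the uncrossing argument of Gomory and Hu (1961). The pairs it produces are the pendant pairs of a symmetric submodular function, see Queyranne (1998). Our classes of linked sets are close to the $k$-blocks of Carmesin et al. (2014). Lemma 1 is the undirected case of trek separation (Sullivant et al. (2010)), and Linial et al. (1988) proved a similar rank formula. Certifying degeneracy by a sparse positive semidefinite form is the stress method of Connelly (1982). Fixing scalar products in high dimension, as in Theorem 3(b), is the idea of Behrend (1946).

The closest predecessor of Theorem 1 is the theorem of Lovász, Saks and Schrijver (1989), which Alfakih (2017) applied to universal rigidity. For a $k$-connected graph it gives a positive semidefinite matrix in $\mathcal M$ whose kernel has dimension $k$ and projects onto every $k$ coordinates. This yields Theorem 1(a) when the connectivity of $G$ is at least the size of the largest member of $\mathcal A$. At the other extreme, the triangulated case follows from Grone et al. (1984). Theorem 1 needs neither hypothesis, and Lemma 2 is what allows regions of different connectivity to be handled by a single matrix. The Gram dimension of Laurent and Varvitsiotis (2014) concerns the opposite problem of completions of small rank.

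The hypergraph removal lemma (see Gowers (2007)) gives $\delta(\varepsilon)q^n$ solutions for some $\delta(\varepsilon)>0$. In the nonpartite setting, Alon (2002) and Gishboliner and Shapira (2022) decide when $\delta$ can be polynomial. Theorem 3 determines, in the partite setting and for every $\mathcal A$, which power of $q$ remains when polynomial dependence is required.

For the three edges of a triangle, Theorem 3(b) is the construction of Ruzsa and Szemerédi (1978). For the $r$-element subsets of an $s$-element set, $2\le r<s$, we have $\rho=r$. Our relations are then defined by conditions on pairs, and any $r$ coordinates determine a solution. This case is Theorem 1.2 of Gowers and Janzer (2021), whose proof also prescribes scalar products.

**5.2. Examples.** A 2-connected graph without triangles has $\rho(G)=2$, however large it is. Bounded measures on the edges of a square grid can thus confine all extensions to $q^2$ points.

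Prime graphs can have $\rho$ far above the clique number. Glue $k$ wheels with four spokes along one pair of opposite rim vertices. The result is a prime graph with $3k+2$ vertices whose maximal cliques are triangles. Here $c_1=c_2=1$ and $c_3=k$, so $\rho(G)=k+2$.

The graph of Matúš (1994, 5.2) has eleven vertices and the maximal cliques
$$\mathsf{ab},\ \mathsf{be},\ \mathsf{ch},\ \mathsf{eg},\ \mathsf{gh},\ \mathsf{gi},\ \mathsf{hj},\ \mathsf{ij},\ \mathsf{acd},\ \mathsf{cek},\ \mathsf{cdef}.$$
It is 2-connected, and its 3-linked classes are $\{\mathsf{acd},\mathsf{cdef}\}$ and $\{\mathsf{cek}\}$. Hence $\rho(G)=1+1+2+1=5$. In Fact E, each of the prime sets $\mathsf{abcde}$, $\mathsf{cegh}$ and $\mathsf{ghij}$ contributes 2 to the difference $11-5$.

In general, Fact B computes $\rho(w)$ from $\binom m2$ maximum flows.

**5.3. Comparison with product formulas.** We have $\rho(G)=n$ exactly when $G$ is triangulated. Indeed, the prime sets of a triangulated graph are cliques, and Fact E applies. Any other graph has a chordless cycle of length at least four. The matrix of Theorem 1 for this cycle, padded with zeros, has an $\mathcal A$-full kernel of dimension at most $n-2$.

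Let all $X_i$ have $q$ elements. Any fixed linear combination of the entropies of marginals on cliques varies only by $O(1)$ over the $C_0$-bounded systems. The uniform system has maximal entropy $n\log q$, while the system of Theorem 2(b) has at most $\rho(G)\log q$. So every such estimate of the maximal entropy errs on one of these two systems by at least $\frac12(n-\rho(G))\log q-O(1)$.

The following statement would extend this conclusion to estimates that use all proper subproblems. It is a quantitative form of Conjecture 2 of Matúš (1994). For cycles it follows from Theorem 2, because their proper induced subgraphs are triangulated. We have not proved it in general.

**Conjecture.** *For every prime graph $G$ there are consistent systems on its maximal cliques, with $q\to\infty$ states per variable, such that $h(\pi_N(\mathbf Q))=(\rho(G)+o(1))\log q$, while the system marginalized to any proper subset $J$ has maximal entropy $(|J|-o(1))\log q$.*

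## 6. APPENDIX

**Proof of Fact A.** Otherwise there are paths from $A$ to $K$ and from $K$ to $B$ that avoid $S$. Their ends in $K$ are equal or adjacent. They combine into a walk from $A$ to $B$ that avoids $S$. ∎

**Proof of Fact B.** The set $I_j$ is the first member of a class of $t$-linked sets exactly when $r_j<t\le w(I_j)$. Integrate over $t$. ∎

**Proof of Fact C.** Throughout, $\sigma_w$ refers to the whole graph $G$. We show that every subfamily $\mathcal B\subset\mathcal A$ with at least two members contains distinct $I$ and $J$ such that
$$\sigma_w\Big(J,\ \bigcup(\mathcal B-\{J\})\Big)=\sigma_w(I,J).$$
This suffices: we put $J$ last and order the remaining members in the same way.

For $\mathcal X\subset\mathcal B$ let $f(\mathcal X)=\sigma_w\big(\bigcup\mathcal X,\bigcup(\mathcal B-\mathcal X)\big)$. This is the least value of $w(A\cap B)$ over the cuts with the members of $\mathcal X$ inside $A$ and the other members inside $B$. The function $f$ is invariant under complementation.

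Suppose that the cuts $(A,B)$ and $(A',B')$ serve for $\mathcal X$ and $\mathcal Y$. Then $(A\cap A',B\cup B')$ and $(A\cup A',B\cap B')$ are cuts that serve for $\mathcal X\cap\mathcal Y$ and $\mathcal X\cup\mathcal Y$, and the sum of the two weights is unchanged. So $f$ is submodular.

Every member of $\mathcal B$ lies on one side of any cut. Hence for distinct $I,J\in\mathcal B$,
$$\sigma_w(I,J)=\min\{f(\mathcal X);\ J\in\mathcal X,\ I\notin\mathcal X\}.$$
Among all triples $(I,J,\mathcal X)$ that attain such a minimum, choose one with $|\mathcal X|$ least. Suppose that $\mathcal X$ contains some $J'\ne J$. Take $\mathcal Y$ that contains exactly one of $J,J'$ and has $f(\mathcal Y)=\sigma_w(J,J')$. Passing to the complement if necessary, we may assume $I\notin\mathcal Y$.

Then $f(\mathcal X\cup\mathcal Y)\ge\sigma_w(I,J)=f(\mathcal X)$, so submodularity gives $f(\mathcal X\cap\mathcal Y)\le f(\mathcal Y)$. Thus $\mathcal X\cap\mathcal Y$ attains the minimum for the pair $J,J'$. It is smaller than $\mathcal X$, a contradiction. Hence $\mathcal X=\{J\}$, as required. ∎

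**Proof of Fact D.** Let $S'$ be a set of vertices of $\mathcal A^d$. Let $S$ consist of those $i\in N$ all of whose copies lie in $S'$, including the $i$ with $d(i)=0$. Then $S'$ separates the images of $I,J\in\mathcal A$ exactly when $S$ separates $I$ from $J$. So the least size of such an $S'$ is $\sigma_d(I,J)$, and the numbers $c_t$ agree.

The hyperplanes $w(S)=w(T)$, for distinct $S,T\subset N$, divide the nonnegative orthant into finitely many closed rational cones. Fix an ordering of $\mathcal A$. On each cone, every $r_j$ equals $w(S)$ for one fixed set $S$, so $\rho$ is linear there by Fact B. Let $\mathcal D$ consist of integer generators of all these cones. ∎

**Proof of Fact E.** A clique with at least $k$ vertices is $k$-linked to every clique that contains it. So $c_k$ may be computed from the family of all cliques.

Let $(A,B)$ be a cut for which $K=A\cap B$ is a clique. For cliques on the same side, $\sigma$ can be computed within that side, because an excursion of a path to the other side can be replaced by an edge of $K$. For cliques $I\subset A$ and $J\subset B$, every path between them meets $K$. Together with Fact A this gives $\sigma(I,J)=\min\{\sigma(I,K),\sigma(K,J)\}$.

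Hence the classes of $G$ are those of $G_A$ and of $G_B$, except that for each $k\le|K|$ the two classes containing $K$ merge. Therefore $\rho(G)=\rho(G_A)+\rho(G_B)-|K|$, that is,
$$n-\rho(G)=[\,|A|-\rho(G_A)\,]+[\,|B|-\rho(G_B)\,].$$

If $G$ is not prime, let $K$ be a minimal separating clique. The maximal prime sets of $G$ are then, without repetition, those of the graphs $G_{K\cup J}$, where $J$ runs over the components of $G_{N-K}$ (Matúš (1994), Fact C). Repeated use of the last identity and induction complete the proof. ∎
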